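# Online Adaptive Principal Component Analysis with Rotation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online principal component analysis (PCA) in a changing environment when the learner pays for rotating its subspace. Earlier adaptive regret bounds for online PCA let the learner rotate for free. We prove that rotation can be paid for without losing the square-root rate. One randomized strategy of rank exactly $k$ has the following guarantee on every time interval, against every moving comparator with loss $L$ and total rotation $S$: its expected loss plus rotation is at most $L+O(\sqrt{LD}+D)$, where $D=k^9(k+S)\ln^3(2T)$ and $T$ is the horizon. The dimension does not appear. If $L$ is relaxed to $(1+\epsilon)L$, the horizon disappears as well. For fixed $k$ the rate is optimal up to logarithms, and a polynomial factor in $k$ is necessary. The strategy comes from a minimax argument, and we do not claim that it is efficient.

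## 1 Introduction

An online learner commits to a decision at each step and then sees the data that determine its loss. Its performance is usually measured by static regret, the excess of its total loss over that of the best fixed decision [1]. A fixed decision is a weak benchmark when the environment changes. Adaptive regret therefore asks for a guarantee on every interval [2], and dynamic regret lets the comparator move [3, 4].

Our subject is online PCA, where the decision is a $k$-dimensional subspace of $\mathbb R^n$. Its static regret is $O(\sqrt{kL}+k)$ against a comparator of loss $L$ [5, 6]. Yuan and Lamperski [7] added a fixed-share step and obtained adaptive regret $O(\sqrt{LD}+D)$ with $D=O((n-k)\ln(nT))$. These algorithms draw a new subspace at every step, so their total rotation can grow linearly with time. This is costly when the subspace supplies the features of another model [8].

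This paper proves a bound of the same form in which the learner pays for rotation, the comparator moves, and $D$ is independent of $n$ (Theorem 6). For each $\epsilon>0$ we also obtain total cost $(1+\epsilon)L+\mathrm{poly}(k,\ln(2/\epsilon))\,(1+S)/\epsilon$, independent of both $n$ and $T$ (Theorem 5).

There are two obstacles. An angle $\theta$ costs about $\theta$ to correct, but it appears in the loss only as $\theta^2$. Also, the usual convex relaxation produces a mixture of subspaces, and a small change in its mean need not give a small change in the sampled subspace. As in [9], we pass to a Bayesian problem by minimax duality. We then follow the posterior mean with small *relative* error in every direction, and round it while controlling rotation. The same argument applies to variance minimization and to low-rank approximation of a changing matrix.

The closest earlier results concern coordinate vectors, where the problem is finely competitive paging [10, 11, 12, 13]. A competitive ratio alone permits regret linear in $L$, and the two goals can conflict [14]. One could apply convex function chasing [15, 16] to the relaxation, but this loses a power of $n$ and does not produce subspaces. The dimension-free results of [17] need well-conditioned losses or low-dimensional requests. The strongly adaptive bounds of [18] concern convex domains and depend on gradient norms, which need not be small when the PCA loss is small.

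### 1.1 Notation

The Euclidean norm is $|x|$. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_1$. For a sequence of vectors or matrices, $\mathrm{len}(X)=\sum_t\|X_t-X_{t-1}\|_F$. Constants in $O(\cdot)$ are absolute.

Let $1\le k<n$. The set of rank-$k$ orthogonal projections is $\mathcal S$, and $\mathcal W=\{W:0\preceq W\preceq I,\ \mathrm{Tr}\,W=k\}$. For projections $P,Q$ of equal rank with principal angles $\theta_i$, put
$$d(P,Q)=\tfrac12\|P-Q\|_1=\|(I-P)Q\|_1=\textstyle\sum_i\sin\theta_i .$$
Scalar functions act on symmetric matrices through their eigenvalues. We use three standard facts.

- **(F1)** $\|P-Q\|=\|(I-P)Q\|\le d(P,Q)$ and $\|P-Q\|_F\le\sqrt2\,d(P,Q)$. If $C\succeq0$, then $|\mathrm{Tr}((P-Q)C)|\le\|C\|\,d(P,Q)$.
- **(F2)** For every orthonormal basis $J$ of the range of $P$, the range of $Q$ has an orthonormal basis $J'$ with $\|J-J'\|_F\le\|P-Q\|_F$.
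- **(F3)** If $f$ is $\ell$-Lipschitz, then $\|f(A)-f(B)\|_F\le\ell\|A-B\|_F$ for symmetric $A,B$.

## 2 Problem Formulation

At time $t$ the learner holds $P_t\in\mathcal S$. A matrix $0\preceq C_t\preceq I$ is revealed, the learner loses $\mathrm{Tr}((I-P_t)C_t)$, and it then chooses $P_{t+1}$. For $C_t=x_tx_t^\top$ this is the compression loss $|x_t-P_tx_t|^2$. The data are arbitrary but fixed in advance. Each unit of rotation has price $\rho\ge1$.

For an interval $[r,s]$ and comparators $Q_r,\dots,Q_s\in\mathcal S$, define
$$L=\sum_{t=r}^s\mathrm{Tr}((I-Q_t)C_t),\qquad S=\sum_{t=r}^{s-1}d(Q_t,Q_{t+1}),$$
$$\mathcal R=\mathbb E\sum_{t=r}^s\Big(\mathrm{Tr}((I-P_t)C_t)+\rho\,d(P_t,P_{t+1})\Big)-L .$$
We bound $\mathcal R$ for all intervals and comparators at once. Taking $S=0$ and dropping the learner's rotation gives the adaptive regret of [7].

By (F1), the learner's cost at time $t$ is at most
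$$c_t=\mathrm{Tr}((I-P_{t+1})C_t)+2\rho\,d(P_t,P_{t+1}).\tag{1}$$
We may therefore work with algorithms that see a request, move, and then incur its loss.

## 3 Learning a Moving Linear Map

We begin with a regression problem. Requests $(a_t,b_t)\in\mathbb R^m\times\mathbb R^n$ of any size arrive, and after each one we choose $X_t\in\mathbb R^{n\times m}$. The offline optimum is
$$F=\min_{X:\,X_0=0}\ \sum_t|b_t-X_ta_t|^2+\mathrm{len}(X).$$

**Connection to online PCA.** Let $V$ have $m$ orthonormal columns, and let $\Pi=I-VV^\top$. Take $a=V^\top x$ and $b=\Pi x$. Then the column space of $V+X$ compresses $x$ with loss at most $|b-Xa|^2$.

For a single output we use Sellke's theorem.

**Theorem 1** ([15]). *There is a deterministic online algorithm for nonnegative convex functions $f_t$ on $\mathbb R^m$, started at $z_0=0$, with $\sum_tf_t(z_t)\le\mathrm{OPT}$ and $\mathrm{len}(z)\le m\,\mathrm{OPT}$. Here $\mathrm{OPT}$ is the minimum of $\sum_tf_t(y_t)+\mathrm{len}(y)$ over paths from $0$.*

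For a uniform sign vector $g\in\{\pm1\}^n$, let $F_g$ be this optimum for $f_t(z)=(g^\top b_t-z^\top a_t)^2$. Put $\bar F=\mathbb E_gF_g$. The choice $z_t=X_t^\top g$ shows that $\bar F\le F$. Algorithm 1 uses the scalar solutions to set the process noise of a Kalman filter.

> **Algorithm 1: Tracking a linear map**
> 1. Set $X_0=0$ and $\Sigma_0=0$. For each request, perform steps 2–5.
> 2. For every $g$, obtain $z_t^g$ from Theorem 1, and let $v_t^g=z_t^g-z_{t-1}^g$.
> 3. Set $N_t=16m^3\,\mathbb E_g[v_t^gv_t^{g\top}/|v_t^g|]$, with $0/0=0$, and $\bar\Sigma_t=\Sigma_{t-1}+N_t$.
> 4. Set $\sigma_t=(1+a_t^\top\bar\Sigma_ta_t)^{1/2}$, $h_t=\bar\Sigma_ta_t/\sigma_t$ and $\nu_t=(b_t-X_{t-1}a_t)/\sigma_t$.
> 5. Update $X_t=X_{t-1}+\nu_th_t^\top$ and $\Sigma_t=\bar\Sigma_t-h_th_t^\top$.

Its analysis uses a time-varying form of the classical bound on an impulse response by Hankel singular values [19].

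**Lemma 1.** *Let $H=(H_{ts})$ have row vectors as blocks, with $H_{ts}=0$ for $t<s$. If every corner $(H_{ts})_{t\ge\tau\ge s}$ has nuclear norm at most $m$, then the scalar matrix $(|H_{ts}|)$ has spectral norm at most $4m$.*

*Proof.* Let $\alpha,\beta$ be unit vectors with positive entries. Partition $[0,2]$ into consecutive intervals $J_1,I_1,J_2,I_2,\dots$, where $J_t$ has length $\beta_t^2$ and $I_t$ has length $\alpha_t^2$. Let $w_{ts}(c)$ be the measure of $\{v>0:c+v\in I_t,\ c-v\in J_s\}$.

The row sums of $w(c)$ are at most $\alpha_t^2$, and its column sums are at most $\beta_s^2$. By Cauchy–Schwarz, the matrix $M_{ts}=w_{ts}(c)/(\alpha_t\beta_s)$ has norm at most 1. The block matrix $(M_{ts}H_{ts}/|H_{ts}|)$ therefore has norm at most 1. If $c\in J_\tau\cup I_\tau$, it is supported on the corner at $\tau$. Trace duality gives $\sum M_{ts}|H_{ts}|\le m$.

For $t\ge s$ we have $\int w_{ts}(c)\,dc=\alpha_t^2\beta_s^2/2$. Integrating over $c$ gives $\sum\alpha_t\beta_s|H_{ts}|\le4m$. ∎

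**Theorem 2.** *Algorithm 1 satisfies $\sum_t|b_t-X_ta_t|^2\le12\bar F$ and $\mathrm{len}(X)\le14m^2\bar F$.*

*Proof sketch.* The map from process noise to normalized residuals is a contraction whose corners have rank at most $m$. Lemma 1 lets us bound it using only first moments in $g$. ∎

Full proofs of all results that are only sketched or stated in the main text appear in the supplement.

Regression also gives a rough PCA algorithm of rank $m=\min(2k,n)$. If $m=n$, it always outputs $I$.

> **Algorithm 2: Rough tracking with rank $m=2k$**
> 1. Start with any $W\in\mathcal W$.
> 2. Begin a stage. Let $V$ hold $m$ leading eigenvectors of $W$, and restart Algorithm 1.
> 3. Pass each request $x_s$ to Algorithm 1 as $(V^\top x_s,\Pi x_s)$. Move to the projection $R$ onto the column space of $V+X$.
> 4. End the stage when its optimum $F$ equals 1. Take a minimizer $X^*=\Pi X^*$, and set $r_s=b_s-X_s^*a_s$ and $\Gamma=2\sum_sx_sr_s^\top$.
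> 5. Replace $W$ by the Frobenius projection of $W+\Gamma/36$ onto $\mathcal W$, and return to step 2.

To reach $F=1$ exactly, a request $x$ may be split across stages into pieces $\sqrt{\omega_i}\,x$ with $\sum\omega_i=1$. Among the positions that served these pieces, we output one with the least loss on $x$.

**Theorem 3.** *For any vectors $x_t$ and any $Q_t\in\mathcal S$, let $\Omega=k+\sum_t|(I-Q_t)x_t|^2+\sum_td(Q_t,Q_{t+1})$. Algorithm 2 satisfies*
$$\sum_t|(I-R_t)x_t|^2=O(\Omega),\qquad \mathrm{len}(R)=O(k^2\Omega).$$

*Proof sketch.* The matrix $\Gamma$ separates $W$ from every comparator that was cheap during the stage. Gradient steps on these matrices limit the number of stages to $O(\Omega)$. ∎

## 4 Online Adaptive PCA with Rotation Costs

Theorem 3 uses extra rank and loses a constant factor in the loss. We remove both defects in a Bayesian setting and then apply duality.

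Fix a finite probability space whose outcomes have positive probability, and a filtration $(\mathcal F_t)_{t\le T}$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$. A sequence is *adapted* if its $t$-th term is $\mathcal F_t$-measurable. The first lemma turns a cumulative guarantee into a guarantee for every possible request at every time.

**Lemma 2.** *Let $\Phi$ be a family of nonnegative 1-Lipschitz functions on a closed subset of a Euclidean space. Let $\Lambda$ and $\ell_t(\phi)$, for $\phi\in\Phi$, be nonnegative random variables. Consider a deterministic online algorithm, started at $y_0$, for requests $\omega\phi^2$.*

*Suppose that for every outcome and every finite list of requests with labels $t_1\le t_2\le\cdots$, its loss is at most $\alpha\Omega$ and its length is at most $\beta\Omega$, where $\Omega=\Lambda+\sum_i\omega_i\ell_{t_i}(\phi_i)$. Then for each $\lambda>\alpha$ there is an adapted sequence with*
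$$\phi(y_t)^2\le\lambda\,\mathbb E_t\ell_t(\phi)\ \text{ for all }t,\phi,\qquad \mathbb E\,\mathrm{len}(y)\le\frac{\beta\lambda}{\lambda-\alpha}\,\mathbb E\Lambda .$$

*Proof.* Fix $\gamma>0$ with $\alpha+\gamma\beta<\lambda$. At time $t$, as long as some $\phi$ has $\phi(y)>\sqrt{\lambda\mathbb E_t\ell_t(\phi)}+\gamma$ at the current position $y$, issue it with weight $\omega=\gamma/(2\phi(y))$. The next position $y'$ satisfies $\phi(y')^2\ge\phi(y)^2-2\phi(y)|y'-y|$. Hence
$$\omega\phi(y')^2+\gamma|y'-y|\ \ge\ \lambda\omega\,\mathbb E_t\ell_t(\phi)+\gamma^2/2 .$$

Temporarily cap the number of requests, and let $N$ be the number issued. The requests issued at time $t$ are $\mathcal F_t$-measurable. Summing and taking expectations gives
$$(\alpha+\gamma\beta)\,\mathbb E\Omega\ \ge\ \lambda(\mathbb E\Omega-\mathbb E\Lambda)+\gamma^2\,\mathbb EN/2 .$$
This bounds $\mathbb EN$ independently of the cap, so the procedure terminates in every outcome. It also gives $\mathbb E\Omega\le\lambda\mathbb E\Lambda/(\lambda-\alpha-\gamma\beta)$.

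Let $y_t$ be the last position at time $t$. These finitely many points stay bounded as $\gamma\to0$. A subsequential limit has the stated properties. ∎

We apply this twice to follow a conditional mean with small relative error.

**Lemma 3.** *Let $M_t$ be random $n\times m$ matrices with $M_0=0$, and let $0<\delta\le1$. There is an adapted sequence $X_t$ such that*
$$|(X_t-\mathbb E_tM_t)a|^2\le\delta\,\mathbb E_t|M_ta|^2\ \text{ for all }t,a,\qquad \mathbb E\,\mathrm{len}(X)=O(m^3/\delta)\,\mathbb E\,\mathrm{len}(M).$$

*Proof.* Let $\tau=\delta/24$ and fix a sign vector $g$. Apply Lemma 2 to Theorem 1 with $\phi(z)=|a^\top z-b|$, where $|a|=1$ and $b\in\mathbb R$. Take $\ell_t(\phi)=\phi(M_t^\top g)^2$, $\Lambda=\mathrm{len}(M^\top g)$ and $\lambda=1+\tau$. The resulting sequences $z^g$ satisfy
$$\mathbb E\,\mathbb E_g\,\mathrm{len}(z^g)\le(2m/\tau)\,\mathbb E\,\mathrm{len}(M).$$

Let $u$ and $v$ be the conditional mean and variance of $g^\top M_ta$, and let $e=a^\top z_t^g-u$. For every $b$ we have $(e+u-b)^2\le(1+\tau)((u-b)^2+v)$. Choosing $u-b=e/\tau$ gives $e^2\le\tau v$.

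Now apply Lemma 2 to Algorithm 1 with $\phi(X)=|Xa-b|$, where $|a|=1$ and $b\in\mathbb R^n$. Take $\ell_t(\phi)=\mathbb E_g(a^\top z_t^g-g^\top b)^2$ and $\Lambda=\mathbb E_g\mathrm{len}(z^g)$. Then $\bar F\le\Omega$, so Theorem 2 allows $\alpha=12$, $\beta=14m^2$ and $\lambda=24$. For $b=(\mathbb E_tM_t)a$ we get
$$|X_ta-b|^2\le24\tau\,\mathbb E_gv\le\delta\,\mathbb E_t|M_ta|^2 .$$
The expected length is at most $28m^2\,\mathbb E\Lambda$. ∎

Now let $Q_1,\dots,Q_T\in\mathcal S$ be random, with total rotation $S$. For $0<\delta\le1$, put
$$W_t=\mathbb E_tQ_t,\qquad Z_t=I-W_t,\qquad \bar S=k+\mathbb ES,\qquad \psi(w)=\sqrt{w+\delta}.$$
The next lemma follows $W_t$ with small absolute error, by updating a snapshot only when necessary.

**Lemma 4.** *There is an adapted sequence $\bar W_t\in\mathcal W$ with $\|\bar W_t-W_t\|\le\delta$ and*
$$\mathbb E\,\mathrm{len}(\psi(\bar W))\le3\bar S\,\delta^{-1}\ln(1+1/\delta).$$

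We need both a multiplicative upper bound and an absolute error of order $\delta$. Lemma 3 gives only relative error $\sqrt\delta$ at cost $1/\delta$. The following Schur complement shows that this is enough.

**Lemma 5.** *Let $Z\succeq0$, let $\bar Z$ be symmetric with $\|\bar Z-Z\|\le\delta$, and suppose $|(B-Z)x|^2\le\delta\,x^\top Zx$ for all $x$. Then $A=B+B^\top-\bar Z+5\delta I$ is positive definite, and $U=B^\top A^{-1}B$ satisfies*
$$0\preceq U\preceq Z,\qquad \|U-\bar Z\|\le5\delta .$$
*For any two such triples $(Z,\bar Z,B)$, we have $\|U-U'\|_F=O(\|B-B'\|_F+\|\bar Z-\bar Z'\|_F)$.*

Two more lemmas turn $U$ into a random subspace. The first reduces the rank, and the second rounds a matrix of low rank.

**Lemma 6.** *Let $0<\epsilon\le1$ and $\delta\le c\epsilon/k$, for a small absolute constant $c$. Suppose $\bar W\in\mathcal W$, $0\preceq U\preceq I$ and $\|U-(I-\bar W)\|\le5\delta$. One can assign to $(\bar W,U)$ a random matrix $0\preceq\hat W\preceq I$ with*
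$$\mathrm{Tr}\,\hat W\le k,\qquad \mathrm{rank}\,\hat W=O(k\ln(k/\delta)),\qquad \mathbb E(I-\hat W)\preceq(1+\epsilon)U .$$
*The matrices assigned to two pairs have a coupling with*
$$\mathbb E\|\hat W-\hat W'\|_F=O\big(\|U-U'\|_F+\sqrt k\,\|\psi(\bar W)-\psi(\bar W')\|_F\big).$$

**Lemma 7.** *To every $0\preceq W\preceq I$ with $\mathrm{Tr}\,W\le k$ one can assign a random projection $P^\circ$ of rank at most $k$ and mean $W$. If $W,W'$ have rank at most $q$, where $q\ge k$, the assigned projections have a coupling with $\mathbb E\|P^\circ-P^{\circ\prime}\|_1=O(\sqrt k\,q^2)\,\|W-W'\|_F$.*

We can now state the central result. Write
$$\kappa=c_0\,k^9\,\epsilon^{-1}\ln^3(2/\epsilon),$$
where $c_0$ is a sufficiently large absolute constant.

**Theorem 4.** *For $0<\epsilon\le1$, one can choose $P_{t+1}\in\mathcal S$ from $\mathcal F_t$ and independent internal randomness so that*
$$\mathbb E_t(I-P_{t+1})\preceq(1+\epsilon)\,\mathbb E_t(I-Q_t)\ \text{ for all }t,\qquad \mathbb E\sum_{t=2}^Td(P_t,P_{t+1})\le\kappa\bar S .$$

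*Proof.* Let $\delta=c\epsilon/k$ with $c$ sufficiently small.

*Step 1: a rough subspace.* Apply Lemma 2 to Theorem 3 with $\phi(R)=|(I-R)x|$ for unit vectors $x$. Take $\ell_t(\phi)=|(I-Q_t)x|^2$, $\Lambda=k+S$ and $\lambda=2\alpha$. We obtain adapted projections $R_t$ of rank $m\le2k$ with
$$I-R_t\preceq c_1Z_t,\qquad \mathbb E\,\mathrm{len}(R)=O(k^2\bar S),$$
where $c_1$ is absolute. By (F2), choose adapted orthonormal bases $J_t$ with $J_tJ_t^\top=R_t$ and $\mathrm{len}(J)\le\mathrm{len}(R)$.

*Step 2: relative accuracy.* Apply Lemma 3 to $M_t=(I-Q_t)J_t$, with $\delta/(8+8c_1)$ in place of $\delta$. Here $\mathbb E_tM_t=Z_tJ_t$ and $\mathrm{len}(M)\le\sqrt m+\sqrt2S+\mathrm{len}(J)$. Hence $\|X_t\|\le2$ and $\mathbb E\,\mathrm{len}(X)=O(k^5\bar S/\delta)$.

Take $\bar W_t$ from Lemma 4, let $\bar Z_t=I-\bar W_t$, and define
$$B_t=X_tJ_t^\top+\bar Z_t(I-R_t).$$
Omitting the index $t$, we have
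$$(B-Z)x=(X-ZJ)J^\top x+(\bar Z-Z)(I-R)x .$$
Step 1 gives $(Rx)^\top Z(Rx)\le(2+2c_1)\,x^\top Zx$. So the first term has squared norm at most $\frac\delta4x^\top Zx$. The second has squared norm at most $c_1\delta^2x^\top Zx\le\frac\delta4x^\top Zx$.

Lemma 5 now applies and gives $U_t\preceq Z_t$. By (F3), $\mathrm{len}(\bar Z)\le3\,\mathrm{len}(\psi(\bar W))$. All factors in $B_t$ have bounded spectral norm, so
$$\mathbb E\,\mathrm{len}(U)=O\big((k^5+\ln(1/\delta))\,\bar S/\delta\big).$$

*Step 3: sampling.* Apply Lemma 6 to $(\bar W_t,U_t)$, and then apply Lemma 7. This defines an adapted law for a projection $P_t^\circ$ of rank at most $k$, with $\mathbb E_t(I-P_t^\circ)\preceq(1+\epsilon)Z_t$. The two lemmas also couple consecutive laws. Draw $P_t^\circ$ from that coupling, conditionally on $P_{t-1}^\circ$. Then
$$\mathbb E\sum_{t\ge2}\|P_t^\circ-P_{t-1}^\circ\|_1=O\big(k^{5/2}\ln^2(k/\delta)\big)\cdot O\big((k^5+\sqrt k\ln(1/\delta))\,\bar S/\delta\big)\le\kappa\bar S .$$

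*Step 4: exact rank.* Complete $P_1^\circ$ arbitrarily to $P_2\in\mathcal S$. For $t\ge2$, let $j=\mathrm{rank}\,P_t^\circ$. The range of $P_t$ contains $k-j$ orthonormal vectors orthogonal to the range of $P_t^\circ$. Adjoin them to $P_t^\circ$ to form $P_{t+1}$. Since $(I-P_t)P_{t-1}^\circ=0$,
$$d(P_t,P_{t+1})=\|(I-P_t)P_t^\circ\|_1\le\|P_t^\circ-P_{t-1}^\circ\|_1 .$$
Finally, $P_{t+1}\succeq P_t^\circ$. ∎

Duality transfers this result to arbitrary data.

**Theorem 5.** *For $0<\epsilon\le1$ there is a randomized strategy such that, for every data sequence, interval and comparator sequence,*
$$\mathcal R\ \le\ \sum_{t=r}^s\mathbb Ec_t-L\ \le\ \epsilon L+O\big(\rho\kappa\,(k+S)\big).$$
*The bound depends on neither $n$ nor $T$.*

*Proof.* Put $\mu=2\rho(\kappa+1)$, and let $\mathrm{OPT}[u,t]$ be the minimum of $(1+\epsilon)L+\mu S$ over comparators on $[u,t]$. For a strategy started at time $u$, let $A[u,t]$ be the expected sum of $c_u,\dots,c_t$, with the first rotation counted as $k$. We first find a strategy with
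$$A[u,t]\le\mathrm{OPT}[u,t]+\mu k\quad\text{for all data and all }t\ge u.\tag{2}$$

A deterministic strategy assigns an element of $\mathcal S$ to each finite history. These strategies form a compact product space, and its Radon probability measures are weakly compact. Call a finite data sequence together with a comparator a *scenario*. Each scenario imposes one continuous affine constraint $A\le(1+\epsilon)L+\mu(k+S)$.

By compactness, it suffices to satisfy any finite set of these constraints. By the minimax theorem, it then suffices to satisfy their average under any prior. Pad the scenarios to a common length with zero data and constant comparators, and let $C_1,\dots,C_t$ generate $\mathcal F_t$. Theorem 4 gives
$$\mathbb E\,\mathrm{Tr}((I-P_{t+1})C_t)\le(1+\epsilon)\,\mathbb E\,\mathrm{Tr}((I-Q_t)C_t).$$
The expected rotation charge is at most $2\rho(k+\kappa\bar S)\le\mu\bar S$. This proves (2).

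To handle intervals, restart the strategy after time $t$ whenever $A[u,t]\le\mathrm{OPT}[u,t]$, where $u$ is the start of the current run. These times depend only on the data. Restricting and concatenating comparators gives
$$0\le\mathrm{OPT}[u,s]-\mathrm{OPT}[u,r-1]-\mathrm{OPT}[r,s]\le\mu k .$$
Suppose $[r,s]$ lies in a run started at $u$. Then $A[u,r-1]\ge\mathrm{OPT}[u,r-1]$, with both sides zero if $r=u$. By (2), the cost on $[r,s]$ is at most $\mathrm{OPT}[r,s]+2\mu k$.

A general interval consists of at most two such pieces and some completed runs. Each completed run costs at most its optimum. The total is therefore at most $\mathrm{OPT}[r,s]+4\mu k$. ∎

## 5 Extension to Unknown Budgets and Related Problems

### 5.1 Unknown Loss and Rotation Budgets

The best $\epsilon$ in Theorem 5 depends on $L$ and $S$. At the price of logarithms of $T$, one strategy handles all values on all intervals.

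**Theorem 6.** *For every horizon $T$ there is a randomized strategy such that, for every data sequence, every $[r,s]\subseteq[1,T]$ and every comparator sequence,*
$$\mathcal R=O\big(\sqrt{LD}+D\big),\qquad D=\rho\,k^9(k+S)\ln^3(2T).$$

*Proof sketch.* Run Theorem 5 for dyadic values of $\epsilon$. Combine the copies by an implicit version of the product update with several learning rates [20], together with a share step. ∎

### 5.2 Variance Minimization and Changing Matrices

For $k=n-1$ we have $I-P_t=y_ty_t^\top$ for a unit vector $y_t$, and the loss is $y_t^\top C_ty_t$. Theorems 5 and 6 thus cover variance minimization over the unit sphere, with each move charged the sine of its angle.

Theorem 4 also gives a guarantee at every single time. Suppose that at time $t$ we see an arbitrary $C_t\succeq0$ and a budget $\beta_t$ that some rank-$k$ projection meets. For example, $C_t$ may be the covariance of a sliding window, and $\beta_t$ may be $1+\epsilon$ times its optimal error. Let $S^*$ be the least rotation of a sequence satisfying $\mathrm{Tr}((I-Q_t)C_t)\le\beta_t$ for all $t\le T$.

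**Theorem 7.** *There is a randomized online strategy with $\mathbb E\,\mathrm{Tr}((I-P_{t+1})C_t)\le(1+\epsilon)\beta_t$ for every $t$, and $\mathbb E\sum_{t=2}^Td(P_t,P_{t+1})\le\kappa(k+S^*)$ for every $T$.*

*Proof.* As before, it suffices to treat finitely many scenarios, each with an optimal comparator. Apply the minimax theorem to the rotation constraints, over the compact convex set of strategies that meet the loss constraints in these scenarios. By continuity we may assume that the prior has full support. Include the budgets in $\mathcal F_t$. Then $\mathrm{Tr}(Z_tC_t)\le\beta_t$, so the strategy of Theorem 4 belongs to that set and has the required average rotation. ∎

## 6 Lower Bounds

Two examples show which parts of Theorem 6 are necessary. Both use only data $x_tx_t^\top$ with $|x_t|=1$. The first is a blocked version of the example in [6]. The second adapts the hypercube example of [21].

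**Theorem 8.** *Let $\rho,M,N$ be positive integers. For every randomized strategy the following hold.*

1. *If $n\ge2k$, some instance has $L\le\bar L=\rho kMN/2$, $\ k+S\le kM$ and $\mathcal R\ge\frac13\sqrt{\rho\bar L\,kM}$.*
2. *If $n>k$, some instance has $L=0$, $\ S\le M/\sqrt k$ and $\mathcal R\ge0.3\rho M$.*

Thus both $\sqrt{\rho L(k+S)}$ and $\rho\sqrt k\,S$ are unavoidable. For coordinate vectors with $L=0$, the coefficient of $\rho S$ is only $O(\ln(2k))$ [10]. General subspaces are therefore strictly harder to track than subsets of experts.

## 7 Conclusion

Online PCA admits dimension-free square-root regret on every interval against moving subspaces, even when the learner pays for rotation. For fixed $k$, the dependence on the loss, the comparator's rotation and the price of rotation is optimal up to logarithms.

Two questions remain. The power $k^9$ is far above the lower bounds, and we have not optimized it. The proof also gives no efficient implementation, because it uses a minimax argument and an average over all sign vectors.

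---

# Supplementary

## A Proof of Theorem 2

Fix $g$. The vector $v_t^g$ lies in the range of $N_t$, so $v_t^g=N_t^{1/2}u_t$ for some $u_t$ in that range. Put
$$\xi_t=g^\top b_t-a_t^\top z_t^g,\qquad e_t=z_t^g-X_t^\top g,\qquad y_t=g^\top\nu_t .$$
Algorithm 1 gives $e_0=0$ and
$$\bar e_t=e_{t-1}+N_t^{1/2}u_t,\qquad y_t=(a_t^\top\bar e_t+\xi_t)/\sigma_t,\qquad e_t=\bar e_t-h_ty_t .$$
This recursion defines a linear map $y=Hu+H'\xi$ that does not depend on $g$.

To bound the map, feed it independent standard normal inputs. Suppose $e_{t-1}$ has covariance $\Sigma_{t-1}$ and is uncorrelated with $y_1,\dots,y_{t-1}$. Then $y_t$ has variance 1, is uncorrelated with earlier outputs, and has covariance $h_t$ with $\bar e_t$. So $e_t$ has covariance $\Sigma_t$ and is uncorrelated with $y_1,\dots,y_t$. By induction, $\Sigma_t\succeq0$ and $HH^\top+H'H'^\top=I$.

Inputs $u_s$ with $s\le\tau$ affect outputs $y_t$ with $t\ge\tau$ only through $\bar e_\tau\in\mathbb R^m$. Each corner of $H$ thus has rank at most $m$ and spectral norm at most 1. Lemma 1 applies.

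Return to the actual inputs, and let $q_s=\mathbb E_g|v_s^g|$. Theorem 1 gives $\sum q_s\le m\bar F$ and $\mathbb E_g|\xi|^2\le\bar F$. The definition of $N_s$ gives $\mathbb E_g[u_su_s^\top/|v_s^g|]\preceq I/(16m^3)$. By Cauchy–Schwarz,
$$\mathbb E_g|H_{ts}u_s|\le|H_{ts}|\sqrt{q_s/(16m^3)} .$$
Consequently,
$$\Big(\sum_t(\mathbb E_g|y_t|)^2\Big)^{1/2}\le4m\sqrt{\frac{m\bar F}{16m^3}}+\sqrt{\bar F}=2\sqrt{\bar F}.$$
Since $\mathbb E_gy_t^2=|\nu_t|^2$ and $\mathbb E_gy_t^4\le3|\nu_t|^4$, Hölder's inequality gives $|\nu_t|^2\le3(\mathbb E_g|y_t|)^2$. Hence $\sum|\nu_t|^2\le12\bar F$.

The loss bound follows because $b_t-X_ta_t=\nu_t/\sigma_t$ and $\sigma_t\ge1$. Taking traces in the update of $\Sigma_t$ gives $\sum|h_t|^2\le\sum\mathrm{Tr}\,N_t\le16m^4\bar F$. Therefore $\mathrm{len}(X)=\sum|\nu_t||h_t|\le14m^2\bar F$. ∎

## B Proof of Theorem 3

Assume $m=2k<n$. The optimum $F$ is continuous in the weight of the last piece, so a stage can end exactly at $F=1$. A completed stage has $\sum|x_s|^2\ge1$, so each request has finitely many pieces. Outputting the best of their positions increases neither loss nor length. We therefore treat pieces as requests.

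Consider a completed stage. Let $p=\sum|r_s|^2$, so that $\mathrm{len}(X^*)=1-p$. Perturbing the minimizer by a small positive multiple of a path $M$ with $M_0=0$ gives
$$2\sum_sr_s^\top M_sa_s\le\mathrm{len}(M).$$
Equality holds for $M=X^*$, since we may then perturb with either sign. As $V^\top r_s=0$, this gives $\mathrm{Tr}\,\Gamma=1+p$.

We have $x_s=(V+X_s^*)a_s+r_s$. So for any matrices $Y_s$ with $Y_0=0$,
$$2\sum_sr_s^\top Y_sx_s\le2p\max_s\|Y_s\|+\mathrm{len}\big(Y(V+X^*)\big).\tag{3}$$
For constant $Y_s=Y$, $s\ge1$, this gives $\mathrm{Tr}(Y\Gamma)\le(1+p)\|Y\|+\|YV\|_F$. Thus $\|\Gamma\|_F\le3$.

Next take $Y=\Pi W$. It has $YV=0$ and $\|Y\|\le k/(2k+1)\le\frac12$. Since $\Gamma=\Gamma\Pi$, we get $\mathrm{Tr}((I-W)\Gamma)\ge\frac12$.

Let $Q$ be the comparator at the first request of the stage. Let $\ell$ and $\varsigma$ be the comparator's loss and rotation within the stage. Take $Y_s=Q_s-Q$. By (F1) and $\|V+X_s^*\|\le\sqrt2$, the right side of (3) is at most $2p\varsigma+2\varsigma+(1-p)\varsigma\le4\varsigma$. Writing $I-Q=(I-Q_s)+Y_s$, we obtain
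$$\mathrm{Tr}((I-Q)\Gamma)\le2\sqrt\ell+4\varsigma\le\tfrac14+4(\ell+\varsigma).$$

Projection onto $\mathcal W$ is nonexpansive, so the updated matrix $W'$ satisfies
$$\|W'-Q\|_F^2\le\|W-Q\|_F^2-\tfrac1{144}+\tfrac29(\ell+\varsigma).$$
Replacing $Q$ by $Q'\in\mathcal S$ raises this potential by at most $2d(Q,Q')$. Its initial value is at most $2k$. Hence there are $O(\Omega)$ stages.

By Theorem 2, every stage, including an unfinished one, has loss at most 12 and $\mathrm{len}(X)\le14m^2$. The columns of $X$ are orthogonal to $V$, so $V+X$ has all singular values at least 1. Together with $(I-R')(V+X)=(I-R')(X-X')$, this gives
$$\|R-R'\|_F=\sqrt2\,\|(I-R')R\|_F\le\sqrt2\,\|X-X'\|_F .$$
A change of stage adds at most $\sqrt{2m}$ to the length. ∎

## C Proof of Lemma 4

Set $\bar W_1=W_1$. Afterwards set $\bar W_t=W_t$ if $\|\psi(W_t)-\psi(\bar W_{t-1})\|_F>\delta/3$, and keep $\bar W_t=\bar W_{t-1}$ otherwise. The inverse of $\psi$ is 3-Lipschitz on $\psi([0,1])$, so $\|\bar W_t-W_t\|\le\delta$.

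Let $f(w)=(w+\delta)\ln(1+w/\delta)-w$ and $\lambda=\ln(1+1/\delta)$. Then $0\le f'\le\lambda$ on $[0,1]$, and $0\le\mathrm{Tr}f(W)\le k\lambda$ on $\mathcal W$. For positive scalars, $u\ln(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$. Expanding in the eigenbases of $W$ and $W'$ gives
$$\mathrm{Tr}f(W')-\mathrm{Tr}f(W)-\mathrm{Tr}\big(f'(W)(W'-W)\big)\ge\|\psi(W')-\psi(W)\|_F^2 .$$

Sum this over consecutive snapshots, and once more from the last snapshot to $W_T$. Each jump exceeds $\delta/3$, so
$$\frac\delta3\,\mathrm{len}(\psi(\bar W))\le k\lambda-\sum_{t=2}^T\mathrm{Tr}\big(f'(\bar W_{t-1})(W_t-W_{t-1})\big).$$
Since $\bar W_{t-1}$ is $\mathcal F_{t-1}$-measurable, we may replace $W_t-W_{t-1}$ by $Q_t-Q_{t-1}$ under the expectation. By (F1), the expected right side is at most $\lambda\bar S$. ∎

## D Proof of Lemma 5

Let $\Delta=B-Z$. The hypothesis gives $2|y^\top\Delta y|\le\frac12y^\top Zy+2\delta|y|^2$. Therefore
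$$A\succeq Z+\Delta+\Delta^\top+4\delta I\succeq\tfrac12Z+2\delta I .$$

We have $x^\top Ux=\max_y(2y^\top Bx-y^\top Ay)$. With $v=x-y$,
$$2y^\top Bx-y^\top Ay\le x^\top Zx-v^\top Zv+2y^\top\Delta v-4\delta|y|^2\le x^\top Zx .$$
Thus $U\preceq Z\preceq\bar Z+\delta I$. Choosing $y=x$ gives $U\succeq\bar Z-5\delta I$.

Let $K=A^{-1}B$. Then
$$K=I-A^{-1}\Delta^\top+A^{-1}(\bar Z-Z-5\delta I).$$
The last term has norm at most 3. The middle term has norm at most 1, because
$$|\Delta A^{-1}y|^2\le\delta\,y^\top A^{-1}ZA^{-1}y\le2\delta\,y^\top A^{-1}y\le|y|^2 .$$
So $\|K\|\le5$. The last claim follows from the identity
$$U-U'=(B-B')^\top K+K'^\top(B-B')-K'^\top(A-A')K .$$
∎

## E Proof of Lemma 6

We replace the small eigenvalues of $\bar W$ by a few random rank-one terms with the same total trace.

**Rank-one samples.** For $G\succeq0$, let $s=\|G\|_F^2$. Draw a sign vector $\xi$ with probability proportional to $|G\xi|^2$. Put $v=G\xi$ and $Y=s\,vv^\top/|v|^2$, with $Y=0$ if $G=0$. This is a discrete form of the ensemble in [22]. It has $\mathrm{Tr}\,Y=s$ and $\mathbb EY=G^2$.

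Let $f$ be 1-Lipschitz in the Frobenius norm, with $f(0)=0$. Then $\mathbb Ef(Y)$ is the average, over *uniform* $\xi$, of
$$\Psi(v,s)=\frac{|v|^2}{s}\,f\!\Big(s\,\frac{vv^\top}{|v|^2}\Big).$$
The local Lipschitz constants of $\Psi$ are at most $3|v|$ in $v$ and $2|v|^2/s$ in $s$. Along the segment from $G$ to $G'$, the quantity $\mathbb Ef(Y)$ therefore changes at rate at most
$$3\,\mathbb E|v||\dot v|+2|\dot s|\le7\|G\|_F\|\dot G\|_F .$$
By Kantorovich duality, if $\|G\|_F^2,\|G'\|_F^2\le k$, there is a coupling with
$$\mathbb E\|Y-Y'\|_F\le7\sqrt k\,\|G-G'\|_F.\tag{4}$$

**The small eigenvalues.** Let $N=\lceil4k\ln(5k/\delta)\rceil$ and $\theta=k/N$. For small $c$ we have $4\theta+\delta\le\frac14$. Define
$$g_0(w)=\frac{w}{\sqrt{w+\delta}},\qquad g=\min\big(g_0,\,(2\sqrt\theta-g_0)_+\big),\qquad G=g(\bar W).$$
Since $g_0=\psi-\delta/\psi$, the function $g$ is 2-Lipschitz as a function of $\psi$. Also $w-\delta\le g_0(w)^2\le w$. It follows that $G^2\preceq\bar W$ and $G^2\preceq\theta I$. The range of $G$ is spanned by eigenvectors of $\bar W$ with eigenvalues below $\frac14$.

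At most $N$ eigenvalues of $\bar W$ exceed $\theta$, and $g=g_0$ on the others. Restricting $\bar W-G^2$ to the former gives a matrix $W_{\rm big}\succeq0$ with
$$\bar W-G^2\preceq W_{\rm big}+\delta I,\qquad \mathrm{rank}\,W_{\rm big}\le N,\qquad \mathrm{Tr}\,W_{\rm big}\le k-\mathrm{Tr}\,G^2.\tag{5}$$

Let $\bar Y$ be the average of $N$ independent samples $Y_i$, and let $\tilde Y=\min(\bar Y,\frac14)$. For independent symmetric matrices, [23] gives
$$\mathbb E\,\mathrm{Tr}\exp\Big(\sum X_i\Big)\le\mathrm{Tr}\exp\Big(\sum\ln\mathbb Ee^{X_i}\Big).$$
Take $X_i=Y_i/k$. Since $0\preceq X_i\preceq I$, we have $\ln\mathbb Ee^{X_i}\preceq(e-1)G^2/k$. Hence
$$\mathbb E\,\mathrm{Tr}(e^{\bar Y/\theta}-I)\le\mathrm{Tr}(e^{(e-1)G^2/\theta}-I)\le5k/\theta .$$
For $y\ge0$ we have $(y-\frac14)_+\le\theta e^{-1/(4\theta)}(e^{y/\theta}-1)$. Thus $\mathbb E\,\mathrm{Tr}(\bar Y-\tilde Y)\le\delta$, and so $G^2-\mathbb E\tilde Y\preceq\delta I$.

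**The matrix $\hat W$.** Put $\bar Z=I-\bar W$ and $H=(I-\min(\bar W,\frac14))^{-1}$. Define
$$\Theta=H(G^2-\tilde Y)H,\qquad \tilde U=U+U\Theta U,\qquad \hat W=\big(I-(1+\tfrac\epsilon2)\tilde U\big)_+ .$$
Since $\|\Theta\|\le\frac49$, we have $\tilde U\succeq0$ and $0\preceq\hat W\preceq I$. Since $\mathbb E\Theta\preceq2\delta I$,
$$\mathbb E(I-\hat W)\preceq(1+\tfrac\epsilon2)(1+2\delta)U\preceq(1+\epsilon)U .$$

The matrix $\bar ZH$ is the identity on the range of $G$, so $\bar Z\Theta\bar Z=G^2-\tilde Y$. Also $\|U\Theta U-\bar Z\Theta\bar Z\|\le5\delta$. With (5), this gives
$$I-\tilde U\preceq\tilde W+11\delta I,\qquad \tilde W=W_{\rm big}+\tilde Y .$$
Here $\tilde W\succeq0$ has rank at most $2N$ and trace at most $k$. Consequently,
$$I-(1+\tfrac\epsilon2)\tilde U\preceq(1+\tfrac\epsilon2)\tilde W-(\tfrac\epsilon2-17\delta)I .$$

Take $c$ small enough that $17\delta(k+1)\le\epsilon/2$. Eigenvalue monotonicity gives $\mathrm{rank}\,\hat W\le2N$. If this rank is at most $k$, then so is the trace. Otherwise,
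$$\mathrm{Tr}\,\hat W\le(1+\tfrac\epsilon2)k-(k+1)(\tfrac\epsilon2-17\delta)\le k .$$

For two inputs, couple the $N$ samples independently by (4). Every other operation is a sum, a product of matrices of bounded spectral norm, or a spectral function with bounded Lipschitz constant. The coupling bound follows from (F3). ∎

## F Proof of Lemma 7

We may assume $q\le n$. Let $w_1\ge\dots\ge w_q$ be the leading eigenvalues of $W$, and put $w_0=1$ and $w_{q+1}=0$. Let $p_i=w_i-w_{i+1}$, and let $\Pi_i$ project onto the first $i$ eigenvectors. Then $p$ is a probability vector and $W=\sum_ip_i\Pi_i$. Since $\mathrm{Tr}\,W\le k$,
$$m_+=\sum_{j>k}(j-k)p_j\ \le\ m_-=\sum_{i<k}(k-i)p_i .$$
If $m_-=0$, output $\Pi_k$. Otherwise use the following cases.

- For $i<k<j$, with probability $c_{ij}=(j-i)p_ip_j/m_-$, add to $\Pi_i$ a uniform $(k-i)$-dimensional subspace of the range of $\Pi_j-\Pi_i$.
- For $i<k$, with probability $c_{ii}=p_i(1-m_+/m_-)$, output $\Pi_i$.
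- With probability $c_{kk}=p_k$, output $\Pi_k$.

The first case has mean $\frac{j-k}{j-i}\Pi_i+\frac{k-i}{j-i}\Pi_j$. Summing over cases, the coefficient of each $\Pi_i$ is $p_i$. So the probabilities sum to 1 and the mean is $W$. The cases involving $\Pi_i$ have total probability at most $qp_i$.

**Change in the probabilities.** The sums $\sum_{i<k}p_i$ and $\sum_{j>k}p_j$ are at most $m_-$, and $\sum_{i<k<j}c_{ij}\le2m_-$. Differentiating along the segment from $p$ to $p'$ gives
$$\sum_{i<k<j}|c_{ij}-c_{ij}'|\le(q+2k)\sum_i|p_i-p_i'| .$$
Also $c_{ii}=p_i-\sum_{j>k}\frac{j-k}{j-i}c_{ij}$ for $i<k$. The Hoffman–Wielandt inequality gives $\sum|p_i-p_i'|\le2\sqrt q\,\|W-W'\|_F$. We can therefore choose the same case for $W$ and $W'$ except with probability $O(q^{3/2})\|W-W'\|_F$. Disagreement costs at most $2k$.

**Change in the subspaces.** We use the curvature argument of [24]. Each $\mathrm{Tr}(\Pi_l(\Pi_i-\Pi_i'))$ is nonnegative, while $\mathrm{Tr}(W'(\Pi_i-\Pi_i'))\le0$. Hence
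$$\tfrac12p_i\|\Pi_i-\Pi_i'\|_F^2\le\mathrm{Tr}\big((W-W')(\Pi_i-\Pi_i')\big),$$
so $p_i\|\Pi_i-\Pi_i'\|_F\le2\|W-W'\|_F$.

In a common case $(i,j)$, apply (F2) to $\Pi_i$, $\Pi_j-\Pi_i$ and $I-\Pi_j$. This gives an orthogonal matrix $V$ that carries them to their primed versions, with
$$\|V-I\|_F\le2\|\Pi_i-\Pi_i'\|_F+2\|\Pi_j-\Pi_j'\|_F .$$
Couple $P^\circ$ with $VP^\circ V^\top$. Their nuclear distance is at most $2\sqrt k\,\|V-I\|_F$. Summing over cases gives $O(\sqrt k\,q^2)\|W-W'\|_F$, which also dominates the cost of disagreement. ∎

## G Proof of Theorem 6

Let $J=\lceil\log_2T\rceil$. For $0\le j\le J$, run Theorem 5 with $\epsilon_j=2^{-j}$. Let $c_{t,j}$ be the expected value of (1) for this copy. It is determined by $C_1,\dots,C_t$.

Put $\eta_j=\epsilon_j/(16\rho k)$, and start with weights $w_j=1$. We follow copy $j$ with probability $p_j\propto\eta_jw_j$, and use a maximal coupling whenever $p$ changes. A switch adds at most $2\rho k$ to (1). A change from $w$ to $w'$ causes a switch with probability at most $\sum\eta_j|w_j'-w_j|/\sum\eta_jw_j'$.

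After seeing $C_t$, first add $T^{-2}$ to every weight. Then define
$$r_j=(1-\epsilon_j/4)\,\hat c_t-(1+\epsilon_j/4)\,c_{t,j},\qquad w_j'=\frac{w_j}{1-\eta_jr_j}.$$
Choose $\hat c_t\ge0$ so that the denominators are positive and $\sum w_j'=\sum w_j$. Such a value exists: the left side is at most $\sum w_j$ at $\hat c_t=0$, and it increases continuously to infinity. Take $P_{t+1}$ from the copy selected under $p'$.

Since $w_j'-w_j=\eta_jr_jw_j'$, we have $\sum p_j'r_j=0$. Apart from switches caused by the added weight, the expected cost is at most
$$\sum_jp_j'\big(c_{t,j}+2\rho k\,\eta_j|r_j|\big)\le\sum_jp_j'(\hat c_t-r_j)=\hat c_t .$$
The total weight stays between $J+1$ and $2(J+1)$. Adding weight causes a switch with probability at most $4/T$, which costs at most $8\rho k$ over the whole horizon.

Each update has $w_j'\ge w_je^{\eta_jr_j}$ and starts from $w_j\ge T^{-2}$. So the sum of $r_j$ over any interval is at most $\eta_j^{-1}\ln(2(J+1)T^2)$. Therefore
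$$\sum_{t=r}^s\hat c_t\le(1+\epsilon_j)\sum_{t=r}^sc_{t,j}+O\big(\rho k\ln(2T)/\epsilon_j\big).$$
Theorem 5 gives $\mathcal R=O(\epsilon_jL+D/\epsilon_j)$ for every $j$.

If $L\le D$, take $j=0$. If $D<L\le DT^2$, take $\epsilon_j$ within a factor 2 of $\sqrt{D/L}$. If $L>DT^2$, then (F1) gives $\mathcal R\le2\rho kT=O(\sqrt{LD})$. ∎

## H Proof of Theorem 8

In both parts we bound the average regret on a random instance.

**Part 1.** Use $M$ epochs of $kN$ blocks. Each block repeats a coordinate vector $e_i$ for $\rho$ steps, with $i$ independent and uniform in $\{1,\dots,2k\}$. Let $P$ be the learner's projection at the first step of a block. By (F1), its loss plus rotation cost in the block is at least $\rho(1-P_{ii})$. This has mean at least $\rho/2$.

Pair the $2k$ coordinates. In each epoch the comparator keeps the more frequent member of every pair. Then $L\le\bar L$ and $S\le k(M-1)$.

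The difference $\xi$ between the block counts of a pair has $\mathbb E\xi^2=N$ and $\mathbb E\xi^4\le4N^2$. By Hölder's inequality, $\mathbb E|\xi|\ge\sqrt N/2$. So the comparator's expected loss in an epoch is at most $\rho kN/2-\rho k\sqrt N/4$. The expected regret is at least $\rho kM\sqrt N/4\ge\frac13\sqrt{\rho\bar L\,kM}$.

**Part 2.** Use $M$ epochs, and let $m=5\rho k$. Suppose an epoch starts with comparator $Q$. Choose an orthonormal basis $u_1,\dots,u_k$ of its range and a unit vector $v$ orthogonal to it.

Block 0 consists of $km$ independent uniform draws from this basis. For $i=1,\dots,k$, block $i$ consists of $m$ copies of
$$x_i=\frac{u_i+\xi_iv/k}{\sqrt{1+k^{-2}}},$$
where the $\xi_i$ are independent signs. After block 0 the comparator moves to the span of the $x_i$. It has no loss and rotates by at most $1/\sqrt k$.

Let $\tilde P_0$ minimize $\|(I-P)Q\|_F$ among the projections played in block 0. Let $\tilde P_i$ minimize $|(I-P)x_i|$ in block $i$. Call these minima $\theta_0,\dots,\theta_k$, and put
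$$\Xi=\sum_{i=0}^k\theta_i+\sum_{i=1}^kd(\tilde P_{i-1},\tilde P_i).$$
The expected loss in block $i$ is at least $m\,\mathbb E\theta_i^2\ge\rho\,\mathbb E\theta_i-\rho^2/(4m)$. So the epoch has expected cost at least $\rho\,\mathbb E\Xi-0.1\rho$.

By (F1), we have $\Xi\ge\sum_i|(I-\tilde P_{i-1})x_i|$ and $|(I-\tilde P_{i-1})v|\ge1-\Xi$. Given the past, $\xi_i$ is a uniform sign, so
$$\mathbb E|(I-\tilde P_{i-1})x_i|\ge\frac{\mathbb E|(I-\tilde P_{i-1})v|}{k\sqrt2}\ge\frac{1-\mathbb E\Xi}{k\sqrt2}.$$
Summing over $i$ gives $\mathbb E\Xi\ge1/(1+\sqrt2)>0.4$. Each epoch therefore costs at least $0.3\rho$ in expectation. ∎
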